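# A Sharp Deadline Threshold for Learning to Schedule Tasks under a Throughput Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller repeatedly starts a task of one of $K$ unknown types. It must complete $\alpha T$ tasks in expectation by time $T$, and it maximizes reward subject to this constraint. For a fixed deadline, Liu and Fang obtained $\tilde O(\sqrt T)$ regret with zero constraint violation, and stated that the guarantee persists when the controller may also wait for completion. We determine how far it extends. Let the longest deadline be $xT$, where $0<x\le\infty$, and let $\epsilon$ be the Slater constant. The problem changes abruptly at $x^*=1-\sqrt{1-\epsilon}$. For $x>x^*$, a policy that eventually has zero violation on every finite-mean instance has linear regret on some instance with bounded completion times. If finite $p$-th moments are assumed, with $1<p<2$, the optimal regret has order $T^{2-p}$. Hence $\tilde O(\sqrt T)$ is attainable exactly when $p\ge 3/2$. For $x<x^*$, one policy has $O(\log^2T)$ regret on every finite-variance instance. The same policy has sublinear regret and eventually zero violation on every finite-mean instance, provided that any arm with mean exactly $1/\alpha$ has some higher moment. These guarantees are instance-wise: their constants and starting horizons may depend on the instance.**

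## I. Introduction

Consider a base station that collects packets from $K$ sources, one transmission at a time. Transmissions take random time, and delivered packets yield random rewards. The station learns which sources to use, interrupts transmissions that reach a deadline $d$, and must deliver $\alpha T$ packets in expectation by time $T$.

Liu and Fang [1] introduced this model, allowing heavy-tailed completion times with a finite mean. Their policy achieves $\tilde O(\sqrt T)$ regret and zero constraint violation for large $T$. The regret bound contains the factors $d^2$ and $d^3$, and it requires $\log T$ to exceed a multiple of $d^2$. It therefore says nothing about long deadlines. Nevertheless, Section V of [1] lets the controller choose among several interruption times, the last of which may be infinite, and states that the theorems remain valid.

A long deadline creates a risk that cannot be learned in time. Suppose that a schedule delivers at rate $\alpha$, and that a task started at time $sT$ stalls until the deadline $xT\le T$. The stall cancels $\alpha(1-s)T$ planned completions. The Slater condition provides an action with rate at least $\alpha/(1-\epsilon)$, which can win back $\alpha(1-s-x)^+T/(1-\epsilon)$ completions. Averaged over $s\in[0,1]$, the balance is

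$$\frac{\alpha T}{2}\left(\frac{(1-x)^2}{1-\epsilon}-1\right).\tag{1}$$

If (1) is positive, recovery from early stalls pays for late ones. If it is negative, the controller must hold a reserve even when it has never seen a stall. A $p$-th moment condition permits a stall during the horizon with probability nearly $T^{1-p}$, so the reserve has order $T^{2-p}$.

We turn this calculation into matching bounds. Put $x^*=1-\sqrt{1-\epsilon}$.

- For $x>x^*$ and $1\le p<2$, eventual zero violation on all instances with finite $p$-th moments forces regret $\Omega(T^{2-p})$ on some bounded instance. Under the finite-mean assumption of [1], this is linear regret. Thus no algorithm extends the guarantee of [1] to an infinite interruption time. The fixed-deadline theorem of [1] is not affected.
- For $1<p<2$, we attain regret $O(T^{2-p})$ with eventual zero violation on every instance with finite $p$-th moments. Above $x^*$, the guarantee of [1] is therefore achievable if and only if $p\ge3/2$.
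- For $x<x^*$, the obstruction disappears. Without knowing any moment order, our policy has $O(\log^2T)$ regret whenever variances are finite. It remains feasible on finite-mean instances, subject to a mild condition on arms with mean exactly $1/\alpha$.

The table gives the order of regret achievable on all bounded instances, with instance-dependent constants.

| Eventual zero violation is required under | $x<x^*$ | $x>x^*$ |
|---|---|---|
| finite mean (with Assumption 2) | $O(\log^2T)$ | $\Omega(T)$ |
| finite $p$-th moment, $1<p<2$ | $O(\log^2T)$ | $\Theta(T^{2-p})$ |
| finite variance | $O(\log^2T)$ | $O(\log^2T)$ |

### A. Related work

**Budgets and interruptions.** Cayci, Eryilmaz and Srikant [2] obtain logarithmic regret for budgeted bandits whose costs have a moment of order greater than two. Interruptions are studied in [3], [4], and [3] permits an infinite interruption time under higher moment assumptions. These works have no throughput constraint.

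**Virtual queues and zero violation.** Virtual queues for renewal systems are developed in [7]. The policies of [1], [5], [6] obtain zero violation by tightening the queue update. The closest result besides [1] is [5], which gives square-root regret for bounded costs. Balancing the actions of an optimal basis by feedback appears in [8]. We use these ideas, but tighten the update by a term quadratic in the observed duration.

**Heavy-tailed learning.** With a known bound on the $p$-th moment of the rewards, bandits have logarithmic instance-dependent regret and worst-case regret of order $T^{1/p}$ [9]. Unknown moments are studied in [10], [11]. In our problem, heavy tails cause polynomial regret even on a fixed bounded instance. The use of a small, distant probability mass goes back to Bahadur and Savage [12], and our iteration of it is in the spirit of Dembo and Peres [13]. We also borrow median-of-means estimation [2], [9] and shrinking-window tests for the exact value of a mean [13], [14]. To our knowledge, the threshold $x^*$ and the rate $T^{2-p}$ are new for this problem.

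## II. Problem formulation

There are $K\ge2$ arms. A task of arm $k$ has completion time $X_k>0$, with $E[X_k]<\infty$, and reward $R_k\in[0,1]$. The two may be correlated, and different tasks are independent. The available interruption times are

$$\mathcal T=\{t_1<\dots<t_{L-1}\}\cup\{d\},\qquad d=xT,$$

where the $t_l>0$ and $x\in(0,\infty]$ are fixed. Taking $L=1$ gives the single-deadline model. Taking $x=\infty$ gives the option of waiting for completion.

An action $a=(k,t)$ produces, and reveals,

$$S=\min\{X_k,t\},\qquad Y=\mathbf I\{X_k\le t\},\qquad Z=R_kY.$$

Write $\tau_n=S_1+\dots+S_n$ and $N=\inf\{n:\tau_n>T\}$. As in [1], the last trial counts. The number of completions is $C=\sum_{n\le N}Y_n$, and the reward is $\mathrm{Rew}=\sum_{n\le N}Z_n$. Let $N_a$ be the number of trials that use action $a$.

The throughput constraint is $E[C]\ge\alpha T$. **We rescale time so that $\alpha=1$.** This changes neither $x$ nor the constant $\epsilon$ below. Let $\mathrm{OPT}(T)$ be the supremum of the expected reward over feasible policies that know the instance. Define

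$$\mathrm{Regret}(T)=\mathrm{OPT}(T)-E[\mathrm{Rew}],\qquad D(T)=T-E[C].$$

The violation in [1] is $D(T)/T$. Policies may be randomized and may depend on $T$ and $\mathcal T$. A policy has *eventual zero violation* on an instance if $D(T)\le0$ for all sufficiently large $T$.

Let $s_a,y_a,z_a$ be the means of $S,Y,Z$ under action $a$, computed with $d$ replaced by $\infty$. Put $r_a=z_a/s_a$ and $c_a=y_a/s_a$. Fix $\epsilon\in(0,1)$.

**Assumption 1 (Slater condition).** Some action satisfies $y_a-s_a\ge\epsilon$.

This is the limit of the Slater condition of [1]. Since $y_a\le1$, it implies $\max_a c_a\ge1/(1-\epsilon)$.

**Assumption 2.** If $E[X_k]=1$, then $X_k$ has a finite moment of some order greater than one.

For $p\ge1$, let $\mathcal P_p$ be the instances that satisfy both assumptions and have $E[X_k^p]<\infty$ for all $k$. Assumption 2 is automatic when $p>1$, and including it only strengthens our lower bound. An instance in $\mathcal P_1$ is *bounded* if every $X_k$ is bounded.

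Asymptotic notation refers to $T\to\infty$ on a fixed instance. We measure the tails by

$$H=H(T)=1+\max_kE[X_k\min\{X_k,T\}].$$

Dominated convergence gives $H=o(T^{2-p})$ on $\mathcal P_p$ for $1\le p<2$. On $\mathcal P_2$ we have $H=O(1)$. For each fixed $\eta>0$,

$$T^2\,\mathbb P(X_k>\eta T)+T\,E[X_k\mathbf I\{X_k>\eta T\}]=O(H)=o(T).\tag{2}$$

## III. The offline benchmark

Let $w$ range over probability vectors on the actions, interpreted as shares of time, and define

$$\rho=\max\Big\{\sum_aw_ar_a:\ \sum_aw_ac_a\ge1\Big\}.\tag{3}$$

Each vertex of the feasible set is either a single action with $c_a\ge1$, or a pair $(u,v)$ with $c_u>1>c_v$ mixed to have rate one. We call these vertices *plans*.

Let $\lambda\ge0$ be an optimal multiplier of the constraint. By duality,

$$\Delta_a:=(\rho+\lambda)s_a-z_a-\lambda y_a\ge0,$$

with equality on the support of every optimal solution.

**Proposition 1.** Fix an instance in $\mathcal P_1$. Uniformly over policies and time budgets $T'\le T$,

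$$E[\mathrm{Rew}]=\rho T'-\lambda(E[C]-T')-\sum_a\Delta_aE[N_a]+O(H).\tag{4}$$

In particular, $\mathrm{OPT}(T)\le\rho T+O(H)$. On a bounded instance, $\mathrm{OPT}(T)\ge\rho T$ once $d$ exceeds all completion times, and

$$\mathrm{Regret}(T)=-\lambda D(T)+\sum_a\Delta_aE[N_a]+O(1).\tag{5}$$

Thus each surplus completion costs $\lambda$ units of reward.

## IV. Lower bounds for long deadlines

We start with a finite-horizon bound that shows how widespread the obstruction is when tasks are never interrupted.

**Proposition 2.** Let $\mathcal T=\{\infty\}$, and let $P$ be any instance in $\mathcal P_1$ with all $X_k\le B$. Let $T\ge2$ and $0<q\le1/T$. Form $P'$ by replacing each completion time by $2T$, independently with probability $q$. A policy with $D(T)\le0$ on $P'$ satisfies, on $P$,

$$\mathrm{Regret}(T)\ge\frac{\lambda qT^2}{16}-(\rho+\lambda)B.$$

The choice $q=m(2T)^{-p}$ raises the $p$-th moments by at most $m$. It gives regret of order $T^{2-p}$ whenever $\lambda>0$ and $p<2$.

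In Proposition 2, the alternative instance changes with $T$. Our main lower bound removes this feature, allows any set of shorter interruption times, and holds down to the exact threshold.

**Theorem 1.** Let $x>x^*=1-\sqrt{1-\epsilon}$, possibly $x=\infty$. Let $1\le p<2$, and let $h(T)\ge0$ satisfy $h(T)=o(T^{2-p})$. Suppose that on every instance in $\mathcal P_p$, a policy has $D(T)\le h(T)$ for all sufficiently large $T$. Then there is a bounded instance on which

$$\liminf_{T\to\infty}\frac{\mathrm{Regret}(T)}{T^{2-p}}>0.$$

The policy may know $p$ and $\epsilon$, and the horizon from which $D\le h$ holds may depend arbitrarily on the instance. For $p=1$, sublinear regret is incompatible with any prescribed rate of decay of the violation $D(T)/T$.

## V. An online policy with a quadratic queue charge

The policy takes a reserve $b=b(T)$ with $\log^2T\le b=o(T)$. It needs no information about the distributions, and it stops when the horizon is exceeded.

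**Algorithm 1.**

1. **Explore.** Play each action in $\lceil8\log T\rceil$ blocks of $\lceil\sqrt{\log T}\rceil$ trials. Let $\hat s_a,\hat y_a,\hat z_a$ be the medians of the block averages. Set $\hat r_a=\hat z_a/\hat s_a$ and $\hat c_a=\hat y_a/\hat s_a$. Reset $\hat c_a$ to $1$ if $|\hat c_a-1|\le1/\log\log T$.
2. **Choose a plan.** Let $f$ maximize $\hat c_a$. Choose an optimal plan for (3) using the estimates. If there is none, play $f$ throughout. Let $T'$ be the remaining time, and restart the clock.
3. **If the plan is a single action $a$,** play $f$ until the clock exceeds $b$, and then play $a$.
4. **If the plan is a pair $(u,v)$,** set
$$\gamma=\tfrac12\min\{\hat y_u-\hat s_u,\ \hat s_v-\hat y_v,\ 1/\hat s_v\},\qquad\kappa=100\gamma^{-7},\qquad Q_0=b.$$
In trial $n$, play $u$ if $Q_{n-1}>0$, and play $v$ otherwise. Update
$$Q_n=Q_{n-1}+S_n+\kappa S_n^2/T'-Y_n.\tag{6}$$
Call the trial *long* if $S_n>T'/\kappa$. After the first long trial, play only $f$.

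**Intuition for the policy.** The expected backlog at the horizon is governed by the second moment of the durations. The quadratic term in (6) collects a multiple of that moment in expectation, even when it cannot be estimated accurately. This covers all trials that are not long. Long trials are covered by the switch to $f$ when (1) is positive, and by the reserve $b$ otherwise.

**Theorem 2.** For every $x\in(0,\infty]$ and every instance in $\mathcal P_1$, Algorithm 1 satisfies

$$\mathrm{Regret}(T)=O(b+H),\qquad D(T)\le-\epsilon b/4+O(H).$$

If $x<x^*$, then $D(T)\le-\epsilon b/4$ for all sufficiently large $T$.

**Corollary 1.**

(a) If $x<x^*$, the choice $b=\log^2T$ gives eventual zero violation and regret $o(T)$ on $\mathcal P_1$. Its regret on $\mathcal P_2$ is $O(\log^2T)$.

(b) If $x>x^*$ and $1<p<2$, the choice $b=T^{2-p}$ gives eventual zero violation and regret $O(T^{2-p})$ on $\mathcal P_p$. No policy achieves both eventual zero violation and regret $o(T^{2-p})$ throughout $\mathcal P_p$.

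(c) If $x>x^*$, some policy achieves eventual zero violation and regret $\tilde O(\sqrt T)$ throughout $\mathcal P_p$ if and only if $p\ge3/2$.

(d) For every $x$, the choice $b=\log^2T$ gives eventual zero violation and regret $O(\log^2T)$ on $\mathcal P_2$.

The corollary follows from the two theorems and the bounds on $H$ in Section II.

**Remark.** Theorem 2 is not a minimax bound. Its constants and starting horizon depend on the gaps and tails of the instance. We do not claim that $\log^2T$ is optimal, and we leave open whether (a) holds at $x=x^*$.

## VI. Analysis

The proofs of the lemmas are in the Appendix.

### A. Preliminaries and proofs of the propositions

**Lemma 1.** Uniformly over policies and budgets $T'\le T$, we have $E[N^j]=O(T^j)$ for each fixed integer $j\ge1$, and $0<E[\tau_N]-T'=O(H)$.

*Proof of Proposition 1.* Using the actual deadline $d$ changes each of $s_a,y_a,z_a$ by $O(H/T)$, by (2). Wald's identity and Lemma 1 give

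$$E[\mathrm{Rew}+\lambda C-(\rho+\lambda)\tau_N]=-\sum_a\Delta_aE[N_a]+O(H).$$

Substituting $E[\tau_N]=T'+O(H)$ proves (4), and hence the upper bound on $\mathrm{OPT}$.

On a bounded instance with $d$ large, take an optimal $w$ and draw actions independently with probabilities proportional to $w_a/s_a$. Then $E[C]\ge E[\tau_N]>T$ and $E[\mathrm{Rew}]=\rho E[\tau_N]$. Thus $\rho T\le\mathrm{OPT}(T)\le\rho T+O(1)$, and (5) follows. ∎

*Proof of Proposition 2.* Let $N$ be the number of trials on $P$. Couple the two runs until the first replaced task, whose index $J$ is geometric and independent of $N$. The run on $P'$ completes $\min\{N,J\}$ tasks.

The function $\phi(z)=E[(z-J)^+]$ is convex and nondecreasing. Therefore

$$T\le E[\min\{N,J\}]\le E[N]-\phi(E[N]).$$

It follows that $E[N]\ge T$ and

$$E[N]-T\ge\phi(T)\ge\tfrac T2\big(1-e^{-qT/4}\big)\ge qT^2/16.$$

Finally, $\mathrm{OPT}(T)\ge\rho T$, while Wald's identity gives $E[\mathrm{Rew}]\le(\rho+\lambda)(T+B)-\lambda E[N]$. ∎

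### B. Proof of Theorem 1

**The instances.** Put $c=1/(1-\epsilon)$ and $\bar x=\min\{x,1\}$. Since $x>x^*$, we have $c(1-\bar x)^2<1$. Choose $\theta>0$ such that

$$\rho_0:=\frac{\epsilon}{\epsilon+3\theta}\quad\text{satisfies}\quad\rho_0^2>c(1-\bar x)^2.$$

Every arm other than arm 2 takes time exactly $1-\epsilon$ and has reward zero. Arm 2 has reward one.

Let $\bar t=t_{L-1}$, or $\bar t=0$ if $L=1$. The initial law $F_0$ of $X_2$ is that of $1+\theta+\min\{W,\bar t\}$, where $W$ is exponential with mean $\theta$. Its mean $\mu_0$ is at most $1+2\theta$, and $\beta:=\mathbb P(X_2>\bar t)$ is positive.

For $0<t\le\bar t$, the residual mean $E[X_2-t\mid X_2>t]$ equals $\mu_0-t$ if $t<1+\theta$, and is at most $\theta$ otherwise. In both cases it is below $\mu_0$. Consequently,

$$c_{(2,t)}=\frac{1-\mathbb P(X_2>t)}{\mu_0-\mathbb P(X_2>t)E[X_2-t\mid X_2>t]}<\frac1{\mu_0}.$$

Choose $\theta'\in(0,\theta]$ with $c_{(2,t_l)}<1/(\mu_0+\theta')$ for all $l<L$. Let $\mathcal F$ consist of the laws on $[1+\theta,\infty)$ that agree with $F_0$ on $(0,\bar t]$ and have mean $\mu\le\mu_0+\theta'$.

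Each law in $\mathcal F$ defines an instance in $\mathcal P_1$. Only the action $v=(2,d)$ has an outcome law that varies over $\mathcal F$. In the original time units all completion times are at least $(1-\epsilon)/\alpha$, so the normalization $E[X_k]\ge1$ of [1] holds whenever $\alpha\le1-\epsilon$.

The optimal plan mixes $v$ with $(1,d)$, and

$$\rho=\frac{\epsilon}{\mu-1+\epsilon}\ge\rho_0,\qquad\lambda=\frac{1-\epsilon}{\mu-1+\epsilon}>0.$$

Indeed, these values give $\Delta_v=\Delta_{(1,d)}=0$ and $\Delta_a\ge0$ for every action outside arm 2. For $a=(2,t_l)$, they give $\Delta_a=(1+\lambda)(s_a/\mu-y_a)>0$.

For a law $F$, define $F^{q,T}$ by replacing each value above $\bar t$ by $2T$, independently with probability $q$. Put

$$\zeta=\tfrac\beta4\big(\rho_0^2-c(1-\bar x)^2\big)>0.$$

**Lemma 2.** Let $F\in\mathcal F$ be bounded. Suppose that, along a sequence of horizons, $E_F[N_v]\ge(\rho_0-o(1))T$ and $q=o(1/T)$. Then, for all large $T$ in that sequence,

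$$E_F[C]-E_{F^{q,T}}[C]\ge\zeta qT^2.$$

**One perturbation.** Suppose that the theorem fails, and take any bounded $F\in\mathcal F$. Along some sequence of horizons, its regret is at most $o(T^{2-p})$. We also have $D_F\le h$ eventually. Hence (5) gives

$$|D_F(T)|=o(T^{2-p}),\qquad E_F[N_{(2,t_l)}]=o(T)\quad(l<L).$$

The expected reward is at least $\rho T-o(T)$, and only arm 2 earns reward. Therefore $E_F[N_v]\ge(\rho_0-o(1))T$. Choose

$$q=\frac{|D_F(T)|+h(T)+2}{\zeta T^2}=o(T^{-p}).$$

By Lemma 2, for all large $T$ in the sequence,

$$D_{F^{q,T}}(T)\ge h(T)+2.\tag{7}$$

**One fixed instance.** Start from $F_0$ and $T_0=0$, and apply this construction repeatedly to obtain $F_j=F_{j-1}^{q_j,T_j}$. Since $q=o(T^{-p})$, we can take $T_j\ge T_{j-1}+1$ large enough that (7) holds, $2T_j$ exceeds the support of $F_{j-1}$, $xT_j\ge1$, and

$$q_j(2T_j)^p\le2^{-j}\theta',\qquad q_j\le\frac{2^{-j}}{(T_{j-1}+1)(cT_{j-1}+1)}.$$

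The first inequality keeps each $F_j$ in $\mathcal F$. Each $F_j$ is bounded, so the construction can continue.

Couple the laws through their replacement operations. The resulting variables increase, and they change only finitely often by the Borel–Cantelli lemma. By monotone convergence, their limit has a law $F_\infty\in\mathcal F$ with finite $p$-th moment. Its total variation distance from $F_j$ is at most

$$\sum_{i>j}q_i\le\frac1{(T_j+1)(cT_j+1)}.$$

At horizon $T_j$, there are at most $T_j+1$ trials of $v$, and $0\le C\le cT_j+1$. Replacing $F_j$ by $F_\infty$ therefore changes $E[C]$ by at most one. By (7), $D_{F_\infty}(T_j)\ge h(T_j)+1$ for every $j$. This contradicts the hypothesis, since $F_\infty$ defines an instance in $\mathcal P_p$. ∎

### C. Proof of Theorem 2

**Lemma 3.** The expected duration of exploration is $O(\log^{3/2}T)$. There is an event $\mathcal E$, determined by exploration, with $\mathbb P(\mathcal E^c)=O(T^{-1}\log^{7/4}T)$ and the following properties for large $T$. On $\mathcal E$:

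- $T-T'\le T/\log^{1/4}T$;
- all estimates are within a deterministic $o(1)$ of their limits;
- $c_f=\max_ac_a$, and the chosen actions form an optimal plan for (3).

We condition on an exploration outcome in $\mathcal E$ and count only the later trials. Until the last step of the proof, and in Lemma 4, we write $T$ for $T'$. Thus $d/T\to x$. All estimates below are uniform over $\mathcal E$, because there are finitely many plans and $\gamma$ approaches a positive limit for each pair.

We will show that

$$E[\mathrm{Rew}]\ge\rho T-O(b+H),\qquad E[C]\ge T+\epsilon b/2-O(H),\tag{8}$$

and that the last $O(H)$ can be omitted when $x<x^*$. By (2), the reward and completion rates of each action at the actual deadline are at least $r_a-o(1/T)$ and $c_a-o(1/T)$.

**Case 1: a single action $a$.** Here $r_a=\rho$ and $c_a\ge1$. Let $\sigma_1,\sigma_2$ be the expected durations of the two stages. Lemma 1 gives $b\le\sigma_1\le b+O(H)$ and $T\le\sigma_1+\sigma_2=O(T)$. By Wald's identity,

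$$E[C]\ge c_f\sigma_1+\sigma_2-o(1)\ge T+\epsilon b-o(1),$$

$$E[\mathrm{Rew}]\ge\rho\sigma_2-o(1)\ge\rho T-O(b+H).$$

**Case 2: a pair $(u,v)$.** Let $q_a$ be the probability that a trial of action $a$ is long. By (2), $q_a=O(H/T^2)=o(1/T)$.

Define the *calm run* by applying (6) with every outcome conditioned on not being long. In this run, let $A_n$ be the $n$-th action. Let $C_n$ and $N_{a,n}$ count completions and trials of $a$ through trial $n$, and put $\tilde C=C_N$. We write $o_P(T)$ for a quantity whose ratio to $T$ tends to zero in probability.

**Lemma 4.** The calm run satisfies the conclusions of Lemma 1, and

$$T+b/2\le E[\tilde C]\le T+b+O(H+\log T).\tag{9}$$

Moreover, there are constants $\nu_u,\nu_v>0$ such that, uniformly for $n\le N$,

$$C_n=\tau_n+o_P(T),\qquad N_{a,n}=\nu_a\tau_n+o_P(T),\qquad S_n=o_P(T).\tag{10}$$

To recover the actual run, declare trial $n$ of the calm run long with probability $q_{A_n}$, using independent coins. At the first such trial, draw its outcome conditionally on being long, and continue with $f$.

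Let $G_n$ be the conditional expected number of completions from trial $n$ onward in that event. Lemma 1 and Wald's identity give

$$(c_f-o(1))(T-\tau_{n-1}-d)^+\le G_n=O(T).$$

With $\omega_n=\prod_{i<n}(1-q_{A_i})$, we have the exact identity

$$E[C]-E[\tilde C]=\sum_{a\in\{u,v\}}q_a\,E\Big[\sum_{n\le N:\,A_n=a}\omega_n\big(C_{n-1}+G_n-\tilde C\big)\Big].\tag{11}$$

Each inner sum is $O(N(N+T))$ in absolute value. Hence $|E[C]-E[\tilde C]|=O(H)$. Together with (9), this proves the completion bound in (8), and gives $E[C]\le T+O(b+H)$.

A long trial occurs with probability $O(H/T)$, so the expected number of trials after it is $O(H)$. All earlier trials use actions with $\Delta_a=0$. The reward bound in (8) now follows from (4).

Now suppose $x<x^*$. In an inner sum of (11), replace $G_n$ by its lower bound and divide by $T^2$. The weights $\omega_n$ tend to one uniformly in probability. By (10), the rescaled starting times of action $a$ have limiting density $\nu_a$ on $[0,1]$, and $C_{n-1}-\tilde C=\tau_{n-1}-T+o_P(T)$. The normalized sum therefore converges in probability to

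$$\nu_a\int_0^1\big[c_f(1-s-x)^+-(1-s)\big]\,ds=\frac{\nu_a}{2}\big[c_f(1-x)^2-1\big].$$

This limit is positive, since $c_f\ge1/(1-\epsilon)$ and $x<x^*$. The normalized sums are bounded in $L^2$ by Lemma 1, so their expectations converge as well. Thus (11) is nonnegative for large $T$, and $E[C]\ge T+b/2$.

**Removing the conditioning.** Return to the original horizon. By Lemma 3,

$$E[T'\mathbf I\{\mathcal E\}]\ge T-O(\log^{7/4}T)=T-o(b).$$

Completions and rewards are nonnegative during exploration and on $\mathcal E^c$. Averaging (8) therefore proves both bounds on $D(T)$, and gives $E[\mathrm{Rew}]\ge\rho T-O(b+H)$. Proposition 1 completes the proof. ∎

## Appendix

### A. Proof of Lemma 1

There is a constant $\delta>0$ such that, for large $T$, each trial lasts at least $\delta$ with conditional probability at least $\delta$. The number of trials starting in an interval of length $\ell$ is then dominated by the number of Bernoulli($\delta$) trials needed for $\lfloor\ell/\delta\rfloor+1$ successes. This proves the moment bounds. It also shows that $O(1)$ trials start in each unit interval, in expectation.

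A trial starting in $(T'-j-1,T'-j]$ contributes at most $\sum_kE[(X_k-j)^+]$ to the expected overshoot. Sum over integers $0\le j\le T$, using

$$\sum_{0\le j\le T}(X_k-j)^+\le X_k(1+\min\{X_k,T\}).\qquad∎$$

### B. Proof of Lemma 2

Take $T$ large enough that every trial of $v$ completes under $F$, and put $M=N_v\le T+1$. Generate these trials from an i.i.d. sequence. Let $e_i$ indicate that its $i$-th element exceeds $\bar t$, so the $e_i$ are i.i.d. Bernoulli($\beta$).

Mark each element with $e_i=1$ independently with probability $q$, and replace marked values by $2T$ in the perturbed run. The two runs agree until the first marked trial.

Suppose that this is the $i$-th trial of $v$, where $i\le M$. From that trial onward, the original run has at least $M-i+1$ completions. In the perturbed run, the marked trial starts no earlier than $i-1$ and lasts at least $\bar xT$. Every completed task takes at least $1/c$. The perturbed run therefore has at most $2+c((1-\bar x)T-i+1)^+$ further completions, including the marked trial. The loss is at least

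$$\ell_i=M-i-1-c\big((1-\bar x)T-i+1\big)^+,\qquad|\ell_i|=O(T).$$

Given the original run, the first mark falls at $i$ with probability $e_iq(1-O(qT))$. Hence

$$E_F[C]-E_{F^{q,T}}[C]\ge q\,E\Big[\sum_{i\le M}e_i\ell_i\Big]-O(q^2T^3).\tag{12}$$

Let $\Gamma=\max_{j\le T+1}|\sum_{i\le j}(e_i-\beta)|$. Doob's inequality gives $E[\Gamma]=O(\sqrt T)$, and

$$\sum_{i\le M}e_i(M-i)=\sum_{j<M}\sum_{i\le j}e_i\ge\frac{\beta M(M-1)}2-M\Gamma.$$

Also,

$$E\Big[\sum_{i\ge1}e_i\big((1-\bar x)T-i+1\big)^+\Big]=\frac{\beta(1-\bar x)^2T^2}{2}+O(T).$$

Finally, $E[M^2]\ge(E[M])^2\ge(\rho_0^2-o(1))T^2$. The right side of (12) is therefore at least $(2\zeta-o(1))qT^2$. ∎

### C. Proof of Lemma 3

Generate all exploration samples regardless of the horizon. Their total duration has mean $O(\log^{3/2}T)$, so Markov's inequality gives the bound on $T-T'$ with the stated probability. By (2), they agree with samples using $d=\infty$, except with probability $O(T^{-1}\log^{3/2}T)$. We may work with the latter samples.

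By the weak law of large numbers, there is a sequence $\delta_T\to0$ such that each block average is within $\delta_T$ of its mean with probability at least $3/4$. Hoeffding's inequality shows that each median has this accuracy with probability at least $1-1/T$.

Suppose $c_a=1$. Then the duration of $a$ has a finite moment of some order $p'\in(1,2]$, either because it is bounded or by Assumption 2. The von Bahr–Esseen inequality [16] states that

$$E\Big[\Big|\sum_iW_i\Big|^{p'}\Big]\le2\sum_iE[|W_i|^{p'}]$$

for independent centered variables $W_i$. For this action, Markov's inequality therefore permits

$$\delta_T=O\big((\log T)^{-(1-1/p')/2}\big)=o(1/\log\log T).$$

On the intersection of these events, for large $T$, the rounded $\hat c_a$ equals one exactly when $c_a=1$. Otherwise it lies on the correct side of one. The estimated and true programs thus have the same list of plans, and the estimated value of each plan converges to its true value. There are finitely many plans and actions, so the chosen plan is optimal and $c_f=\max_ac_a$. ∎

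### D. Proof of Lemma 4

All expectations in this proof refer to the calm laws. We write $S_a$ for a generic duration under action $a$. These laws converge in total variation to the laws with $d=\infty$, and their means converge by (2). For large $T$, conditioning multiplies probabilities by at most two, so the proof of Lemma 1 applies.

Put

$$V=1+E[S_u^2]+E[S_v^2]=O(H)=o(T),\qquad\xi=S+\kappa S^2/T-Y.$$

Since $S\le T/\kappa$, we have $S-1\le\xi\le2S$. For large $T$, the definition of $\gamma$ gives $\gamma<1$ and

$$E[\xi_u]\le-\gamma,\qquad E[\xi_v]\ge\gamma,\qquad\gamma\le E[S_v]\le1/\gamma.$$

With $\Pi_n=(\kappa/T)\sum_{i\le n}S_i^2$, equation (6) becomes

$$C_n=b+\tau_n+\Pi_n-Q_n.\tag{13}$$

**Step 1: proof of (10).** Center $\xi_n$, $S_n$ and $Y_n$ by their conditional means. By Doob's inequality and Lemma 1, the maximal absolute value of each resulting martingale up to $N$ has second moment $O(TV)=o(T^2)$. Also $E[\sum_{n\le N}S_n^2]=O(TV)$. Thus $\max_{n\le N}S_n=o_P(T)$ and $E[\Pi_N]=O(V)$.

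Let $M^*$ be the maximum for the martingale built from $\xi$. The queue has negative drift while positive, and positive drift otherwise. Looking back to its last change of sign gives

$$-1-2M^*\le Q_n\le b+2\max_{i\le N}S_i+2M^*.$$

Hence (13) gives $C_n=\tau_n+o_P(T)$, uniformly in $n\le N$. The other two martingales give

$$\tau_n=s_uN_{u,n}+s_vN_{v,n}+o_P(T),\qquad C_n=y_uN_{u,n}+y_vN_{v,n}+o_P(T).$$

Solving these equations proves (10), with

$$\nu_u=\frac{s_v-y_v}{s_vy_u-s_uy_v},\qquad\nu_v=\frac{y_u-s_u}{s_vy_u-s_uy_v}.$$

The numerators are at least $\gamma$, and the denominator lies in $(0,1/\gamma]$. Thus $\nu_u,\nu_v\ge\gamma^2$, and $E[N_a]\ge0.9\gamma^2T$ for both actions when $T$ is large. Wald's identity gives

$$E[\Pi_N]\ge90\gamma^{-5}(V-1).\tag{14}$$

**Step 2: the positive part of $Q_N$.** For $\ell\ge0$, let $m(\ell)$ be the number of i.i.d. increments $\xi_u$ needed to bring level $\ell$ to zero or below. Since $\xi\ge S-1$, every level visited is at most $m(\ell)$, and these trials have total duration at most $m(\ell)-\ell$.

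The stopped walk never falls below $-1$. Wald's identity, first applied at bounded stopping times, gives $E[m(\ell)]\le(\ell+1)/\gamma$.

Let $W$ be the centered walk at the stopping time. Then $\gamma m(\ell)\le\ell+1+W$. Since $E[\xi_u^2]\le4V$, we also have $E[W^2]\le4V\,E[m(\ell)]$. Consequently,

$$E[m(\ell)^2]\le2\gamma^{-2}(\ell+1)^2+8\gamma^{-3}V(\ell+1).\tag{15}$$

Set $m^*=m(\xi_v^+)$, with $\xi_v$ independent of the walk. Using $\xi_v^+\le2S_v$, we obtain

$$E[m^*]\le3\gamma^{-2},\qquad E[(m^*)^2]\le40\gamma^{-4}V.$$

Generate all trials of $u$ from one i.i.d. sequence. For each trial $i$ that uses $v$, define $m_i=m(\xi_i^+)$ using the elements of this sequence that are still unused. Given the history before trial $i$, the variable $m_i$ has the law of $m^*$.

Suppose that $Q_N>0$ and that $i$ is the last trial of $v$. Then

$$0<Q_j\le\xi_i+\dots+\xi_j\qquad(i\le j\le N).$$

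It follows that $m_i>N-i$ and $Q_N\le m_i$. Moreover,

$$T-\tau_{i-1}\le S_i+m_i-\xi_i\le2m_i.$$

Let $U(\ell)$ be the expected number of trials of $v$ starting in $[T-\ell,T]$. Summing over $i$ shows that this case contributes at most $E[m^*U(2m^*)]$ to $E[Q_N^+]$.

Lorden's inequality [15] says that an i.i.d. positive random walk with increment $S$ first exceeds $\ell$ after at most $\ell/E[S]+E[S^2]/(E[S])^2$ steps in expectation. Applied to the trials of $v$ that start in the interval, it gives $U(\ell)\le\ell/\gamma+V/\gamma^2$. The contribution is therefore at most $83\gamma^{-5}V$.

If $Q_N>0$ and no trial uses $v$, then $Q_N\le m(b)$ and $T<m(b)$. By (15), this case contributes at most

$$E[m(b)^2]/T=O\big(b(b+V)/T\big)=o(b).$$

Combining the two cases,

$$E[Q_N^+]\le83\gamma^{-5}V+o(b).\tag{16}$$

**Step 3: the negative part of $Q_N$.** Under the limiting law of $v$, the variable $S-Y$ is at least $-1$ and has positive mean. Hence its Laplace transform is below one at some fixed $\vartheta>0$. Convergence in total variation and $\xi\ge S-Y$ give $E[e^{-\vartheta\xi_v}]\le1$ for large $T$.

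Each stretch of consecutive trials of $v$ begins at a queue level above $-1$. By the maximal inequality for nonnegative supermartingales, it falls below $-1-\ell$ with conditional probability at most $e^{-\vartheta\ell}$. There are $O(T)$ stretches in expectation, so

$$\mathbb P(Q_N<-1-\ell)\le\min\{1,O(T)e^{-\vartheta\ell}\}.$$

Integrating gives $E[Q_N^-]=O(\log T)$.

Finally, take expectations in (13) at $n=N$. Equations (14) and (16) give

$$E[\tilde C]\ge T+b-90\gamma^{-5}-o(b)\ge T+b/2.$$

The upper bound in (9) follows from $E[\tau_N]\le T+O(H)$, $E[\Pi_N]=O(H)$ and $E[Q_N^-]=O(\log T)$. ∎
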